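# Minimax Exponents for Fréchet Covariance and MANOVA Tests in Wasserstein Spaces on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Fréchet covariance of Fout & Fosdick can be estimated when the random objects are probability distributions on $[0,1]$ under the Wasserstein-$q$ metric. Up to logarithmic factors at the two endpoints, the minimax rate is $n^{-3/8}$ for $q=1$, $n^{-1/2}$ for $1<q<\infty$, and $n^{-1/3}$ for $q=\infty$, and the sample covariance attains it. At the endpoints, the same exponents govern the smallest difference in covariance that a valid test of equal means and covariance matrices can detect uniformly. Finally, for $q=1$ we construct a fixed distribution with unique population means under which the sample Fréchet variances are asymptotically normal, yet the chi-squared MANOVA test rejects identically distributed groups with probability tending to one.

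## 1 Introduction

Inference for random objects often proceeds through scalar summaries, since a Fréchet mean lives in a space without arithmetic. Dubey & Müller [1] proved a central limit theorem for one such summary, the Fréchet variance, and derived an analysis of variance from it. For objects observed in several metric spaces, Fout & Fosdick [2] introduced the Fréchet covariance, which is the expected product of the distances to the means. They proved consistency of the sample version and proposed several MANOVA tests, leaving rates and limiting distributions open.

A rate for the mean yields a rate for the covariance by the triangle inequality. Rates for means are known under growth and entropy conditions [3, 4], under curvature bounds [5], and in uniformly convex Banach spaces of power type 2 [6]. However, Hundrieser, Eltzner & Huckemann [7] showed that the mean has no uniform rate once some distribution on the space has two means, as happens for the Wasserstein-1 and Wasserstein-$\infty$ metrics. Their bound concerns the mean itself and does not determine the difficulty of a scalar summary. Asymptotic normality is known for a different covariance, defined for manifold-valued objects [8].

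In this manuscript we find the minimax exponent of the Fréchet covariance for every Wasserstein metric on an interval. The variance can be estimated at the root-$n$ rate throughout this family, but the covariance can be only when $1<q<\infty$. We then show what this means for the chi-squared test of [2], and for every other valid test of the same hypothesis. The lower bounds use the moment matching method of Lepski, Nemirovski & Spokoiny [9] and Cai & Low [10], and its application to one-sided hypotheses by Juditsky & Nemirovski [11]. The next section reviews the definitions.

## 2 Fréchet Covariance in Wasserstein Spaces

We identify a distribution on $[0,1]$ with its quantile function, so that constant functions represent point masses. Let $\Omega$ be the convex set of nondecreasing left-continuous functions from $(0,1)$ to $[0,1]$. For $1\le q\le\infty$, the Wasserstein space $\mathcal W_q$ is $\Omega$ with the metric $d(x,y)=\|x-y\|_q$. Using distribution functions in place of quantile functions shows that the results for $\mathcal W_\infty$ also apply to the Kolmogorov metric.

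We always use the Borel sets of the compact space $\mathcal W_1$. Each of the metrics is jointly lower semicontinuous on that space. Hence the minimizers below exist, and the suprema in our proofs are universally measurable.

Let $(X_{1i},X_{2i})$, $i\le n$, be independent copies of $(X_1,X_2)\in\mathcal W_{q_1}\times\mathcal W_{q_2}$. We write $P$ and $P_n$ for expectation under the population and empirical laws. In either space, population and sample Fréchet means $\mu$ and $\hat\mu$ minimize, respectively,
$$V(\omega)=P\,d^2(\cdot,\omega),\qquad V_n(\omega)=P_n\,d^2(\cdot,\omega).$$
Put $r_s=d(X_s,\mu_s)$ and $\hat r_s=d(X_s,\hat\mu_s)$. The Fréchet variances and the (non-centered) Fréchet covariance of [2] are
$$\sigma_s^2=Pr_s^2,\qquad \hat\sigma_s^2=P_n\hat r_s^2,\qquad \sigma_{12}=P[r_1r_2],\qquad \hat\sigma_{12}=P_n[\hat r_1\hat r_2].$$
The population quantities form the covariance matrix $\Sigma$.

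For $J\ge2$ independent groups, the null hypothesis of [2] is
$$\mathrm H_0:\quad \boldsymbol\mu_1=\dots=\boldsymbol\mu_J,\qquad \Sigma_1=\dots=\Sigma_J.$$
Suppose group $j$ contains a proportion $\gamma_j$ of the $n$ observations. Let $\hat\sigma_{j12}$ be its sample covariance and $\hat v_j$ the empirical variance of its products $\hat r_1\hat r_2$, and let $\hat\sigma_{p12}$ be the covariance of the pooled sample. Define
$$F_{12}=\hat\sigma_{p12}-\sum_j\gamma_j\hat\sigma_{j12},\qquad U_{12}=\sum_{j<j'}\frac{\gamma_j\gamma_{j'}}{\hat v_j\hat v_{j'}}(\hat\sigma_{j12}-\hat\sigma_{j'12})^2,$$
$$T_{12}=\frac{nU_{12}}{\sum_j\gamma_j/\hat v_j}+\frac{nF_{12}^2}{\sum_j\gamma_j^2\hat v_j}.$$
The test $\boldsymbol T_{FA}$ rejects when $T_{12}$, or the analogous statistic for either variance, exceeds the $1-\alpha/3$ quantile of $\chi^2_{J-1}$. Fout & Fosdick note that this calibration presumes an unproved central limit theorem for $\hat\sigma_{12}$.

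## 3 Rates of Convergence for Fréchet Covariance

Means in $\mathcal W_1$ and $\mathcal W_\infty$ need not be unique, so we first check that the covariance is well defined. The following lemma is the usual projection argument for least squares over a convex class [12]. The resulting uniqueness of distances was observed for tropical sample means in [13, Theorem 11].

**Lemma 1.** If $\mu$ is a Fréchet mean of a law $P$ on $\mathcal W_q$, then for all $\omega\in\Omega$,
$$P\{d(\cdot,\omega)-d(\cdot,\mu)\}^2\le V(\omega)-V(\mu).$$

*Proof of Lemma 1.* Put $r=d(\cdot,\mu)$ and $f=d(\cdot,\omega)-r$. Convexity of the norm gives
$$Pr^2\le V(\mu+t(\omega-\mu))\le P(r+tf)^2,\qquad 0\le t\le1.$$
Thus $P[rf]\ge0$, and $V(\omega)-V(\mu)=Pf^2+2P[rf]\ge Pf^2$. ∎

Applying the lemma to $P$ and to $P_n$ shows that neither $\Sigma$ nor any statistic in Section 2 depends on the choice of means. Our upper bound needs no assumption on the law. Our lower bounds hold even over the class $\mathcal P$ of laws satisfying the following.

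**A.1** In each space the population mean is unique, and $\inf_{d(\omega,\mu)>\epsilon}V(\omega)>V(\mu)$ for every $\epsilon>0$.

This is the population part of the assumption in [2]. That paper also assumes unique sample means, which we do not impose.

Define
$$\kappa(q)=\begin{cases}3/8,&q=1,\\ 1/2,&1<q<\infty,\\ 1/3,&q=\infty,\end{cases}\qquad\quad \kappa=\min\{\kappa(q_1),\kappa(q_2)\}.$$
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $q_1,q_2$.

**Theorem 1 (Upper bound).** For every law on $\mathcal W_{q_1}\times\mathcal W_{q_2}$ and every $n$,
$$E|\hat\sigma_{12}-\sigma_{12}|\le Cn^{-\kappa}.$$
Moreover, $\sqrt n(\hat\sigma_s^2-\sigma_s^2)$ converges in distribution to $N(0,\operatorname{Var}(r_s^2))$ for $s=1,2$.

**Theorem 2 (Lower bound).** For all sufficiently large $n$, every estimator $\tilde\sigma$ based on $n$ observations satisfies
$$\sup_{P\in\mathcal P}E|\tilde\sigma-\sigma_{12}|\ge\begin{cases}c\,(n\log n)^{-\kappa},&\kappa<1/2,\\ c\,n^{-1/2},&\kappa=1/2.\end{cases}$$

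The proofs are in Appendices A–C. The range $1<q\le2$ follows from standard uniform convexity arguments. For $2<q<\infty$ the squared norm is not strongly convex, and we recover the root-$n$ rate from the monotonicity of quantile functions. At the endpoints we show that the distance functions $d(\cdot,\omega)$ have much smaller entropy than the space itself.

The exponent $3/8$ can be understood from the least favorable laws. A quantile function can pass freely through $k$ rectangles of area about $k^{-2}$ each. When $k\approx n^{1/4}$, the sample cannot locate the mean within a rectangle. A second object can be correlated at level $k^{-1/2}$ with all the rectangles at once, and the errors then add up to $k\cdot k^{-1/2}\cdot k^{-2}\approx n^{-3/8}$.

## 4 Tests for Differences in Means and Covariance Matrices

### 4.1 The Test Based on the Fréchet ANOVA

The laws behind Theorem 2 change with $n$, so that theorem leaves room for a central limit theorem at each fixed law. The next result rules this out.

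**Theorem 3 (Failure of the chi-squared limit).** For every $\eta\in(3/8,1/2)$ there are a law on $\mathcal W_1\times\mathcal W_1$ satisfying A.1 and a constant $K>0$ such that
$$n^{\eta}(\hat\sigma_{12}-\sigma_{12})\overset{p}{\to}K.$$
If all $J$ groups have this law and their proportions converge to positive limits, then $T_{12}\overset{p}{\to}\infty$. Hence the Type I error of $\boldsymbol T_{FA}$ tends to one at every nominal level.

The proof is in Appendix D. By Theorem 1, both sample variances are asymptotically normal under this law, and no law permits $\eta<3/8$. Permutation tests keep their level here, because the groups are identically distributed.

### 4.2 Arbitrary Tests of the Null Hypothesis

Consider two groups of $n$ observations each, with laws in $\mathcal P$. A test has *level $\alpha$* if it rejects with probability at most $\alpha$ at every such pair satisfying $\mathrm H_0$.

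**Theorem 4 (Detection).** Suppose that $q_1$ or $q_2$ belongs to $\{1,\infty\}$, and fix $\alpha\in(0,1)$.

1. Some test of level $\alpha$ has power at least $1-\alpha$ whenever the two Fréchet covariances differ by at least $Cn^{-\kappa}/\alpha$.
2. For every sequence of tests of level $\alpha$, there are pairs of laws in $\mathcal P$ whose Fréchet covariances differ by at least $n^{-\kappa}(\log n)^{-2}$ for all large $n$, and along which the power is at most $\alpha+o(1)$.

Part 2 does not follow from Theorem 2, since a test of $\mathrm H_0$ may also use differences in means or variances. The proof is in Appendix C.

## 5 Conclusions

On an interval, consistency of the sample Fréchet covariance can be strengthened to a distribution-free rate for every Wasserstein metric, and no estimator improves the exponent. For $q=1$ and $q=\infty$ the covariance is polynomially harder to estimate than the variance, and tests of $\mathrm H_0$ inherit this limit. The negative results do not concern the Wasserstein-2 and Frobenius metrics used in the simulations of [2].

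At the two endpoints our estimation bounds differ by a factor $(\log n)^\kappa$, and our testing bounds by $(\log n)^2$. We have not determined the exact logarithmic factors.

## Appendix A: Proof of the Upper Bound (Theorem 1)

Throughout the appendices, $[t]_b=\max\{-b,\min(t,b)\}$.

For one space $\mathcal W_q$, put $D_n=V_n(\mu)-V_n(\hat\mu)$. We will show that
$$E\sqrt{D_n}\le Cn^{-\kappa(q)}.\tag{1}$$
This suffices. All distances are at most one, so Lemma 1 applied to $P_n$ gives
$$|\hat\sigma_{12}-P_n[r_1r_2]|\le\sqrt{D_{n,1}}+\sqrt{D_{n,2}},$$
where the second subscript indicates the space. Also $E|(P_n-P)[r_1r_2]|\le n^{-1/2}$. Finally, $\hat\sigma_s^2=P_nr_s^2-D_{n,s}$ with $D_{n,s}=O_p(n^{-2/3})$, which gives the normal limit.

### A.1 The case $1<q<\infty$

Write $\|\cdot\|=\|\cdot\|_q$, and define
$$\psi_z=\|z\|^{2-q}|z|^{q-1}\operatorname{sgn}z,\qquad B(z,h)=\|z+h\|^2-\|z\|^2-2\int\psi_zh,$$
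with $\psi_0=0$. Then $2\psi_z$ is the gradient of $\|z\|^2$, and $\|\psi_z\|_{q'}=\|z\|$ for the conjugate exponent $q'$. Take $z=\mu-X$ and $h=\hat\mu-\mu$, both bounded by one pointwise. Optimality of $\mu$ gives $\int(P\psi_z)h\ge0$, so
$$D_n\le2\int Gh-P_nB(z,h),\qquad G=(P-P_n)\psi_z.\tag{2}$$

For $q\le2$, the inequality $\frac12(\|x+y\|^2+\|x-y\|^2)\ge\|x\|^2+(q-1)\|y\|^2$ of [14] implies $B(z,h)\ge(q-1)\|h\|^2$. Hence $D_n\le\|G\|_{q'}^2/(q-1)$. Since $L^{q'}$ has type 2 [15, Chapter 9], we have $E\|G\|_{q'}^2\le C/n$, proving (1).

For $q>2$ we use the following lemma.

**Lemma 2.** Let $2<q<\infty$.

(a) If $|z|\le1$, then $B(z,h)\ge c\int|\psi_z|h^2$.

(b) For each $\mu\in\Omega$ there is a function $m$ with $\int_0^1m\le C$ and $|\psi_{\mu-x}|\le m$ for all $x\in\Omega$.

*Proof of Lemma 2.* (a) We may assume $z\ne0$. It is enough to bound $B$ below by a multiple of $\|z\|^{2-q}\int|z|^{q-2}h^2$. By Hölder's inequality this quantity is at most $\|h\|^2$, and $B\ge(\|z+h\|-\|z\|)^2$. This settles the case $\|h\|>4\|z\|$.

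Otherwise let $y=z+sh$ for $0\le s\le1$, so that $\|y\|\le5\|z\|$. Where $y\neq0$, Cauchy–Schwarz gives
$$\frac{d^2}{ds^2}\|y\|^2=\frac{2(q-1)\int|y|^{q-2}h^2}{\|y\|^{q-2}}-\frac{2(q-2)\left(\int|y|^{q-2}yh\right)^2}{\|y\|^{2q-2}}\ge\frac{2\int|y|^{q-2}h^2}{\|y\|^{q-2}}.$$
By homogeneity and compactness, $\int_0^1(1-s)|u+sv|^{q-2}ds\ge c(|u|+|v|)^{q-2}$ for real $u,v$. Taylor's formula now gives the claim.

(b) Extend $\mu$ by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$, and set
$$H(t)=\sup_{s\ne t}\frac{|\mu(s)-\mu(t)|}{|s-t|}.$$
The Hardy–Littlewood inequality for the probability measure $d\mu$ gives $|\{H>u\}|\le C/u$. Hence $\int_0^1H^{1-2/q}\le C$.

Let $z=\mu-x$, and suppose that $H(t)<\infty$ and $x(t)=\mu(t)+2u$ with $u>0$. For $t\le s\le t+u/H(t)$ we have $\mu(s)\le\mu(t)+u<1$. Thus $s<1$, and $x(s)-\mu(s)\ge u$ by monotonicity. If instead $x(t)=\mu(t)-2u$, the same argument applies to the left of $t$. In both cases $\|z\|^q\ge u^{q+1}/H(t)$, so
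$$|\psi_z(t)|\le2^{q-1}u^{2/q}H(t)^{1-2/q}\le2^{q-1}H(t)^{1-2/q}=:m(t).\qquad∎$$

Put $A=P|\psi_z|$ and $A_n=P_n|\psi_z|$, which are functions of $t$. By (2), Lemma 2(a) and $|h|\le1$,
$$D_n\le\int\left\{(2|G|+c|A_n-A|)|h|-cAh^2\right\}\le\int_{A>0}\frac{(2|G|+c|A_n-A|)^2}{4cA}$$
almost surely. By Lemma 2(b), both $EG^2$ and $E(A_n-A)^2$ are at most $mA/n$. Hence $ED_n\le C/n$, proving (1).

### A.2 The cases $q=1$ and $q=\infty$

**Lemma 3.** Let $p=2/3$ if $q=1$, and $p=1$ if $q=\infty$. For every finitely supported law $Q$ and $0<\epsilon\le1$, the $L^2(Q)$ covering numbers of $\{d(\cdot,\omega):\omega\in\Omega\}$ satisfy $\log\mathcal N(\epsilon)\le C\epsilon^{-p}$.

*Proof of Lemma 3.* Let $q=1$ and fix an integer $k\ge1$. Partition $\Omega$ according to the nondecreasing integers $m_j=\lfloor k\omega(j/k)\rfloor$, $0<j<k$. There are at most $4^k$ cells. Set $m_0=0$ and $m_k=k$. On $((j-1)/k,j/k)$, every member of a cell lies between $m_{j-1}/k$ and $(m_j+1)/k$. These bounds enclose a region $R$ of area $2/k$. If $\omega_-$ is its lower boundary, then throughout the cell
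$$d(x,\omega)-d(x,\omega_-)=\iint_R\mathbf 1\{v<\omega(t)\}\operatorname{sgn}(v-x(t))\,dv\,dt.$$
Each function $x\mapsto\operatorname{sgn}(v-x(t))$ has $L^2(Q)$ norm at most one. The standard Gaussian process on $L^2(Q)$ therefore has expected supremum at most $2/k$ over these differences. Sudakov's inequality [15, Theorem 3.18] bounds $\epsilon\sqrt{\log\mathcal N(\epsilon)}$ for the cell by a constant times this expectation. Summing over cells gives
$$\log\mathcal N(\epsilon)\le k\log4+C(k\epsilon)^{-2},$$
and we take $k=\lceil\epsilon^{-2/3}\rceil$.

Let $q=\infty$. The distance is the maximum of $f_\omega(x)=\sup_t\{x(t)-\omega(t)\}$ and its reflected counterpart, so it suffices to cover the functions $f_\omega$. Let $\mathcal F_l$ consist of those for which $\omega$ takes values in $2^{-l}\mathbb Z$. For these,
$$f_\omega(x)=\max_{0\le i\le2^l}\ \sup_{t:\,\omega(t)\le i2^{-l}}\{x(t)-i2^{-l}\}.$$
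For fixed $i$, the supremum is over an initial segment of $(0,1)$, so its subgraphs form a chain as $\omega$ varies. Every subgraph from $\mathcal F_l$ is thus a union of one set from each of $2^l+1$ chains. A chain cannot pick out two different singletons of a finite set, so these subgraphs have VC dimension at most $2^l+1$.

Subtracting a fixed function and truncating do not increase this dimension. A class bounded by $b$ whose subgraphs have dimension at most $v$ satisfies $\log\mathcal N(\delta)\le Cv\log(2b/\delta)$ for $\delta\le b$ [16, Theorem 2.6.7].

We remove the logarithm by combining scales; a general result of this kind is in [17]. Fix an integer $m\ge0$. Let $f_l\in\mathcal F_l$ correspond to $2^{-l}\lceil2^l\omega\rceil$, and put $f_{-1}=g_{-1}=0$. Then $|f_l-f_{l-1}|\le2^{-l}$. For $l=0,\dots,m$, choose $g_l-g_{l-1}$ to approximate $[f_l-g_{l-1}]_{2^{-l}}$ from a minimal $2^{l-2m}$-net of
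$$\{[f-g_{l-1}]_{2^{-l}}:f\in\mathcal F_l\}.$$
The truncation error is $(|f_l-g_{l-1}|-2^{-l})_+\le|f_{l-1}-g_{l-1}|$. Therefore, in $L^2(Q)$,
$$\|f_l-g_l\|\le\|f_{l-1}-g_{l-1}\|+2^{l-2m},$$
and so $\|f_\omega-g_m\|\le3\cdot2^{-m}$. The logarithm of the number of possible $g_m$ is at most $C\sum_{l\le m}2^l(1+m-l)\le C2^m$. ∎

We use the following form of [18, Theorem 2.1]. If a class satisfies $|f|\le1$ and $Pf^2<\delta^2<1$, and $I(\delta)=\sup_Q\int_0^\delta\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon$, then
$$E\sup_f|(P_n-P)f|\le C\left\{n^{-1/2}I(\delta)+n^{-1}\delta^{-2}I(\delta)^2\right\}.$$
Let $G_\omega=d^2(\cdot,\omega)-d^2(\cdot,\mu)$ and $Z(\delta)=\sup\{|(P_n-P)G_\omega|:PG_\omega\le\delta^2\}$. Lemma 1 gives $PG_\omega^2\le4PG_\omega$. Applying the inequality to $G_\omega/3$ and using Lemma 3,
$$EZ(\delta)\le C(n^{-1/2}\delta^{1-p/2}+n^{-1}\delta^{-p}),\qquad 0<\delta<1.$$

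Suppose $Z(\delta)<\delta^2$. If $PG_{\hat\mu}>\delta^2$, the segment from $\mu$ to $\hat\mu$ contains a point $\omega$ with $PG_\omega=\delta^2$. Convexity gives $P_nG_\omega\le0$ there, a contradiction. So $PG_{\hat\mu}\le\delta^2$, and then $D_n=-P_nG_{\hat\mu}\le Z(\delta)<\delta^2$. Since $\kappa(q)=1/(2+p)$, Markov's inequality yields
$$\Pr\left\{\max(D_n,\,V(\hat\mu)-V(\mu))>y^2n^{-2\kappa(q)}\right\}\le Cy^{-1-p/2},\qquad y\ge1.\tag{3}$$
The event is empty when $yn^{-\kappa(q)}\ge1$. Integrating over $y$ proves (1), and with it Theorem 1. ∎

## Appendix B: Least Favorable Distributions

### B.1 Priors with matching moments

**Lemma 4.** Let $L\ge1$ be an integer and $\tau>0$. Set either (a) $M=8L\tau$ or (b) $M=12L^2\tau$. There are probability measures $\pi_0,\pi_1$ on $[-M,M]$ with equal moments through order $L$ and
$$\int[t]_\tau\,d(\pi_0-\pi_1)\ge\tau.$$
In case (b), $\pi_0$ is supported on $[2\tau,M]$.

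*Proof of Lemma 4.* (a) Suppose a polynomial $f$ of degree at most $L$ were within $\tau/2$ of $[t]_\tau$ on $[-M,M]$. Then $f'\ge1/2$ somewhere in $[-\tau,\tau]$. But Bernstein's inequality gives $|f'|\le\frac32L\tau/\sqrt{M^2-\tau^2}<1/2$ there, so no such $f$ exists. By Hahn–Banach, some signed measure $\rho$ of total variation one annihilates the polynomials of degree at most $L$ and has $\int[t]_\tau d\rho\ge\tau/2$. Take $\pi_0=2\rho_+$ and $\pi_1=2\rho_-$.

(b) For $f$ of degree at most $L$, Markov's polynomial inequality gives $\sup|f'|\le2L^2M^{-1}\sup|f|$ on $[-\tau,M]$. Since $3\tau\cdot2L^2/M=1/2$, we get $|f(-\tau)|\le2\sup_{[2\tau,M]}|f|$. So evaluation at $-\tau$ is represented by a signed measure $\rho$ on $[2\tau,M]$ with mass one and total variation at most two. The mass $m$ of $\rho_+$ is at most $3/2$. Take $\pi_0=\rho_+/m$ and $\pi_1=(\rho_-+\delta_{-\tau})/m$. The difference of the integrals is $2\tau/m\ge\tau$. ∎

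Let $q=q_1\in\{1,\infty\}$ and $L=\lceil\log_2n\rceil$. For an integer $k$ define the following parameters, and put $w=a\tau$.

| | $a$ | $\tau$ | $N$ | $\Delta$ |
|---|---|---|---|---|
| $q=1$ | $(1+1/k)/16$ | $1/(k^2+k)$ | $n$ | $\tau\sqrt k$ |
| $q=\infty$ | $1/16$ | $1/(8k)$ | $n/k$ | $\tau$ |

Choose the least $k$ with $NM^2\le L/(4e)$ in case (a), and the least $k$ with $NM^2\le1/L$ in case (b). Put $n_*=nL$ in case (a) and $n_*=nL^5$ in case (b). Then $k\asymp n_*^{1/4}$ for $q=1$ and $k\asymp n_*^{1/3}$ for $q=\infty$, so that
$$\Delta\asymp n_*^{-\kappa(q)}.\tag{4}$$

**Lemma 5.** For large $n$ there are laws $P_\theta\in\mathcal P$, indexed by $\theta\in[-M,M]^k$, with the following properties as $n\to\infty$.

(i) The total variation distance between the mixtures $\int P_\theta^{\otimes n}\,d\pi_i^{\otimes k}(\theta)$, $i=0,1$, tends to zero.

(ii) There are numbers $s_n$ and a constant $c_0>0$, the same for $i=0,1$, such that under $\theta\sim\pi_i^{\otimes k}$,
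$$\sigma_{12}(\theta)=s_n-c_0\frac\Delta\tau\int[t]_\tau\,d\pi_i+o_p(\Delta).$$

(iii) In case (b), all $\theta\in[2\tau,M]^k$ give the same means $\mu_1,\mu_2$, with values in $[1/4,3/4]$. Uniformly in $\theta$, we have $\sigma_s^2/a^2\to1$ and $\sigma_{12}/a^2\to1/2$. Under $\pi_0^{\otimes k}$, each entry of $\Sigma(\theta)$ has variance $o(1/n)$.

The rest of this appendix proves Lemma 5. It is enough to construct laws with a specified mean vector, without regard to uniqueness. Indeed, as in [7, Lemma 2.4], we can mix in a point mass of weight $n^{-2}$ at that vector. This gives $V(\omega)-V(\mu)\ge n^{-2}d^2(\omega,\mu)$, and hence A.1. It changes $\Sigma$ by $O(n^{-2})$ and the law of the sample by at most $1/n$ in total variation.

In both constructions we generate $X_1$ together with a number $g\in[0,1]$. We then draw $\chi\sim\text{Bernoulli}(g)$ and an independent fair sign $\varepsilon$, and let $X_2$ be the constant function $1/2+2a\varepsilon\chi$. For every $q_2$, the triangle inequality shows that $\mu_2=1/2$ is a mean. Therefore
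$$\sigma_2^2=4a^2Eg,\qquad\sigma_{12}=2aE[gr_1].\tag{5}$$

### B.2 Construction in $\mathcal W_1$

Take finitely or countably many $w_j>0$ with $\sum_j\sqrt{w_j}=1/2$. Divide $(0,1)$ into consecutive intervals of lengths $2\sqrt{w_j}$, and $[1/4,3/4]$ into consecutive intervals of lengths $\sqrt{w_j}$. The products of corresponding intervals form an increasing chain of rectangles with areas $2w_j$. For signs $\xi=(\xi_j)$, let $x_\xi\in\Omega$ follow the top of rectangle $j$ if $\xi_j=1$, and its bottom otherwise.

Truncating $\omega\in\Omega$ to the rectangles preserves monotonicity. If this changes $\omega$, it strictly decreases every $d(x_\xi,\omega)$. So all means of a law on the $x_\xi$ lie in the rectangles. For such $\omega$, let $w_j+\beta_j$ be the area of rectangle $j$ below its graph. Then
$$d(x_\xi,\omega)=\sum_j(w_j-\xi_j\beta_j),\qquad|\beta_j|\le w_j.\tag{6}$$
Every such $\beta$ is realized by a function that is constant across each rectangle.

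Now take $w_0=1/16$ and $w_1=\dots=w_k=w=1/(16k^2)$, so that $\sum_j w_j=a$. Let the $\xi_j$ be independent with means $\theta_j$, where $\theta_0=0$. Set
$$X_1=x_\xi,\qquad S=k^{-1/2}\sum_{j=1}^k\xi_j,\qquad g=(1+\sin S)/4.$$
By (6), $V=\lambda^2+\sum_j(1-\theta_j^2)\beta_j^2$, where $\lambda=a-\sum_j\theta_j\beta_j=a(1+o(1))$. The first order conditions give $\beta_0=0$ and
$$\beta_j=\left[\frac{\lambda\theta_j}{1-\theta_j^2}\right]_w=a[\theta_j]_\tau+o(\tau),\qquad j\ge1,\tag{7}$$
uniformly in $j$ and $\theta$. We specify $\mu_1$ to be the corresponding step function.

Put $s=k^{-1/2}$. Since $M\sqrt k\to0$, we have, uniformly in $j\ge1$ and $\theta$,
$$E_\theta[\xi_je^{\mathrm iS}]=(\theta_j\cos s+\mathrm i\sin s)\prod_{l\ge1,\,l\ne j}(\cos s+\mathrm i\theta_l\sin s)=s\{\mathrm ie^{-1/2}+o(1)\}.$$
Thus $E_\theta[g\xi_j]=s\{e^{-1/2}/4+o(1)\}$, and (5)–(7) give
$$\sigma_{12}(\theta)=2a^2E_\theta g-\frac{a^2}{2\sqrt{ek}}\sum_{j=1}^k[\theta_j]_\tau+o(\Delta).$$

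The function $\theta\mapsto E_\theta g$ is multilinear, so it has the same expectation under both priors. It is $Ck^{-1/2}$-Lipschitz in each coordinate, so by the Efron–Stein inequality its variance is $O(M^2)=o(\Delta^2)$. The average of the $[\theta_j]_\tau$ is within $O_p(\tau/\sqrt k)$ of its expectation. Since $a\to1/16$, this proves (ii).

If all $\theta_j\ge2\tau$, the first equality in (7) gives $\beta_j=w$ for $j\geq1$. The entries of $\Sigma(\theta)$ are then expectations of fixed functions of $\xi$, each changing by $O(k^{-1/2})$ when one sign is flipped. By Efron–Stein, their prior variances are $O(M^2)$, which is $O(1/(nL))$ in case (b). Finally, $r_1=a+o(1)$ and $E_\theta g=1/4+O(M\sqrt k)$ uniformly. This proves (iii).

### B.3 Construction in $\mathcal W_\infty$

Divide $(0,1)$ into consecutive equal intervals $I_{-k},\dots,I_k$, and put $\ell_j=1/2+2wj$. Since $kw=a/8$, the following step functions belong to $\Omega$.

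- For $j\ne0$, $x^{j,+}$ equals $1/2$ before $I_j$, and $\ell_j+a$ from $I_j$ onward.
- For $j\ne0$, $x^{j,-}$ equals $\ell_j-a$ up to and including $I_j$, and $1/2$ afterward.
- $x^\pm$ equals $\ell_j\pm a$ on $I_j$ for $j\ne0$, and $1/2\pm(a+w)$ on $I_0$.

With probability $1/4$ each, set $X_1=x^+$ or $X_1=x^-$, and put $\zeta=0$. Otherwise draw $j$ uniformly from $\{1,\dots,k\}$ and a sign $\zeta$ with mean $\theta_j$, and let $X_1$ be $x^{j,\zeta}$ or $x^{-j,-\zeta}$ with equal probability. Set $g=(1+\zeta)/4$.

For $\omega\in\Omega$, write its average on $I_j$ as $\ell_j+\beta_j$. Let $m_+$ and $m_-$ be the largest and smallest of the numbers $\beta_0\pm w$ and $\beta_j$, $j\ne0$. Put $R=(m_+-m_-)/2\ge w$. Then
$$d(x^{j,\pm},\omega)\ge|a\mp\beta_j|,\qquad d(x^+,\omega)\ge a-m_-,\qquad d(x^-,\omega)\ge a+m_+.$$
Since $|\beta_j-\beta_{-j}|/2\le R$, convexity of the square gives
$$2V(\omega)\ge(a+R)^2+a^2+\frac1k\sum_{j=1}^k\min_{|b|\le R}(b^2-2a\theta_jb).\tag{8}$$
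Each minimum has derivative at least $-2a$ in $R$, so the right side is smallest at $R=w$.

Consider the step function with $\beta_0=0$ and $\beta_{\pm j}=\pm a[\theta_j]_\tau$. It is nondecreasing and stays within $3a/8$ of $1/2$. Its distance from $x^{j,\pm}$ is therefore attained on $I_j$ and equals $a\mp\beta_j$. Its distance from $x^\pm$ is $a+w$. Hence it attains (8) with $R=w$, and we take it as $\mu_1$. By (5),
$$\sigma_{12}(\theta)=\frac{a^2}4\left\{1+\tau+\frac1k\sum_{j=1}^k(1+\theta_j)(1-[\theta_j]_\tau)\right\}.$$
The priors have the same first moment, $M/\sqrt k=o(\tau)$, and $|\theta_j[\theta_j]_\tau|\le M\tau=o(\tau)$. This proves (ii).

The mean does not depend on $\theta\in[2\tau,M]^k$. Each entry of $\Sigma(\theta)$ is $C/k$-Lipschitz in each coordinate, so its prior variance is $O(M^2/k)$, which is $O(1/(nL))$ in case (b). Again $r_1=a+o(1)$ and $Eg=1/4+o(1)$ uniformly. This proves (iii).

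### B.4 The mixtures are indistinguishable

In both constructions, $\theta_j$ enters the sample only through independent signs with mean $\theta_j$. For $q=1$ there are $N$ of them. For $q=\infty$ the joint law of the counts does not depend on $\theta$, and all counts are at most $N$ with probability at least $1-ke^{-n/(6k)}\to1$. We condition on such counts.

Relative to fair signs, $m\le N$ signs $y_1,\dots,y_m$ with mean $t$ have density
$$\prod_{i=1}^m(1+ty_i)=\sum_{A\subseteq\{1,\dots,m\}}t^{|A|}\prod_{i\in A}y_i.$$
The products on the right are orthonormal. The squared $L^2$ distance between the two mixture densities is therefore at most
$$4\sum_{l>L}\binom mlM^{2l}\le4\sum_{l>L}(eNM^2/l)^l\le4\sum_{l>L}4^{-l}.$$
Their total variation distance is thus at most $2^{-L}\le1/n$. Summing over the $k$ independent coordinates gives $k/n\to0$. This proves (i) and completes the proof of Lemma 5. ∎

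## Appendix C: Proofs of the Lower Bound and Detection Results (Theorems 2 and 4)

When $\kappa<1/2$, we label the spaces so that $\kappa=\kappa(q_1)$.

*Proof of Theorem 2.* Let $\kappa<1/2$ and use case (a) of Lemma 5. Under the two priors, $\sigma_{12}$ lies within $o_p(\Delta)$ of two values that are at least $c_0\Delta$ apart. An estimator with maximal risk at most $c_0\Delta/16$ has error at most $c_0\Delta/4$ with probability at least $3/4$. Choosing the nearer of the two values would then distinguish the mixtures with both error probabilities at most $1/4+o(1)$. This contradicts (i) for large $n$, and (4) gives the result.

For $\kappa=1/2$, take $X_1=X_2=(1+\varepsilon\chi)/2$, with a fair sign $\varepsilon$ and an independent $\chi\sim\text{Bernoulli}(t)$, $t\in[1/4,3/4]$. These laws satisfy A.1 and have $\sigma_{12}=t/4$. The classical two-point bound for a Bernoulli parameter gives $cn^{-1/2}$. ∎

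*Proof of Theorem 4.* Let $C_1$ be the constant in Theorem 1. Reject when the sample covariances differ by more than $2C_1n^{-\kappa}/\alpha$. Markov's inequality proves part 1 with $C=4C_1$.

For part 2 use case (b) of Lemma 5, and let $\mu_1,\mu_2$ be the common means in (iii). Let $Q_\Sigma$ be the law of
$$(\mu_1+2a\varepsilon_1\chi_1,\ \mu_2+2a\varepsilon_2\chi_2).$$
Here $\chi\in\{0,1\}^2$ has $E\chi\chi^T=\Sigma/(4a^2)$, and $\varepsilon_1,\varepsilon_2$ are fair signs independent of each other and of $\chi$.

For the matrices $\Sigma(\theta)$ in (iii) and their averages, the probability of $\chi=(0,0)$ tends to $5/8$, and the other three probabilities tend to $1/8$. So $Q_\Sigma$ is well defined for large $n$. The triangle inequality gives $V(\omega)-V(\mu_s)\ge\Pr(\chi_s=0)\,d^2(\omega,\mu_s)$. Hence $Q_\Sigma\in\mathcal P$, with means $\mu_1,\mu_2$ and covariance matrix $\Sigma$. Since the four probabilities are affine in $\Sigma$ and bounded below, Pinsker's inequality gives
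$$\operatorname{TV}(Q_\Sigma^{\otimes n},Q_{\Sigma'}^{\otimes n})\le C\sqrt n\,\|\Sigma-\Sigma'\|.\tag{9}$$

Let $\bar\Sigma$ be the expectation of $\Sigma(\theta)$ under $\pi_0^{\otimes k}$, and consider two priors on pairs of laws:
$$(P_\theta,Q_{\Sigma(\theta)})\ \text{ with }\theta\sim\pi_0^{\otimes k},\qquad\quad(P_\theta,Q_{\bar\Sigma})\ \text{ with }\theta\sim\pi_1^{\otimes k}.$$
Every pair under the first prior satisfies $\mathrm H_0$ exactly. By (iii) and (9), replacing $Q_{\Sigma(\theta)}$ by $Q_{\bar\Sigma}$ changes the first law of the data by $o(1)$ in total variation. By (i), the result is within $o(1)$ of the second law of the data.

A test of level $\alpha$ therefore has average power at most $\alpha+o(1)$ under the second prior. By (ii) and (iii), the two covariances under that prior differ by at least $c_0\Delta/2$ with probability tending to one. So some pair with this separation has power at most $\alpha+o(1)$. Finally, $\Delta\asymp n^{-\kappa}(\log n)^{-5\kappa}$ and $5\kappa<2$. ∎

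## Appendix D: Proof of the Failure of the Chi-Squared Limit (Theorem 3)

Constants in this appendix may depend on the law. Choose $\nu>2$ and $b\in(1/2,1)$ such that
$$\eta=\frac12-\frac{1-b}{2\nu}.$$

### D.1 The distribution

Put $\theta_j=\min(1/2,Aj^{-\nu})$ for $j\ge1$, choosing $A$ by continuity so that $\sum_j\theta_j/(1+\theta_j)=1$. Put $w_j=\lambda\theta_j/(1-\theta_j^2)$, choosing $\lambda$ so that $\sum_j\sqrt{w_j}=1/2$. Then $w_j\sim\bar wj^{-\nu}$ for some $\bar w>0$, and $\sum_jw_j(1-\theta_j)=\lambda$.

Use the rectangles of Section B.2, and let $X_1=x_\xi$ for independent signs $\xi_j$ with means $\theta_j$. With $h_j=w_j-\beta_j\in[0,2w_j]$, equation (6) reads
$$d(X_1,\omega)=r_1+\sum_j\xi_jh_j,\qquad r_1=\sum_jw_j(1-\xi_j).$$
Our choices give $E[r_1\xi_j]=\lambda\theta_j-w_j(1-\theta_j^2)=0$. Consequently
$$V(\omega)=Er_1^2+h^T\Gamma h,\qquad\Gamma=\operatorname{diag}(1-\theta_j^2)+\theta\theta^T\succeq\tfrac34I.\tag{10}$$
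So the unique mean follows the tops of the rectangles, and $r_1$ is indeed the distance to it.

Let $s_j$ be a positive multiple of $j^{-b}$ with $\sum_j s_j^2=1$, and put $S=\sum_js_j(\xi_j-\theta_j)$. For an independent $U$ uniform on $[-1,1]$, let $X_2$ be the constant function
$$X_2=\tfrac12+U(2+\sin S)/6.$$
For a constant $y$ we have $d(y,\omega)\ge|y-\int\omega|$. Hence the arithmetic population and sample means of $X_2$ are Fréchet means. If $\omega$ is nonconstant with $\int\omega=1/2$, the inequality is strict for $y$ near $1/2$, so $\mu_2=1/2$ is unique. Compactness of $\mathcal W_1$ now gives A.1. Also $|\hat r_2-r_2|=O_p(n^{-1/2})$ uniformly over the sample.

Expanding the sine in the $j$th summand of $S$ gives
$$u_j:=E[r_2\xi_j]=\tfrac1{12}s_j\{E\cos S+o(1)\}+O(\theta_j)\sim\bar uj^{-b}.$$
Here $\bar u>0$, because $E\cos S\ge1-ES^2/2\ge1/2$. Since $b>1/2$, we have $u\in\ell^2$.

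### D.2 Approximation of the sample mean

Put $Z_j=-P_n[r_1\xi_j]$ and $\hat\Gamma_{jl}=P_n[\xi_j\xi_l]$. The coordinates $\hat h$ of a sample mean minimize $h^T\hat\Gamma h-2Z^Th$ over $\prod_j[0,2w_j]$. With $\hat\Gamma$ replaced by $I$, the minimizer is
$$\tilde h_j=\min\{(Z_j)_+,2w_j\}.$$
We show that $v=\hat h-\tilde h$ satisfies $\|v\|_2=O_p(n^{-1/2})$, where the norms are now sequence norms.

Any sequence $y$ with $|y_j|\le2w_j$ has $\|y\|_1\le\sqrt m\|y\|_2+C/m$ for every integer $m\ge1$, and hence $\|y\|_1\le C\|y\|_2^{2/3}$. By (3) and (10), $\|\hat h\|_2=O_p(n^{-3/8})$, so $\|\hat h\|_1=O_p(n^{-1/4})$.

The optimality conditions are $v^T(\hat\Gamma\hat h-Z)\le0\le v^T(\tilde h-Z)$. Subtracting gives
$$\tfrac34\|v\|_2^2\le v^T(I-\Gamma)\tilde h-v^T(\hat\Gamma-\Gamma)\hat h.$$
For the first term, $\|(I-\Gamma)\tilde h\|_2\le C\sum_j\theta_j|Z_j|=O_p(n^{-1/2})$. For the second, Hoeffding's inequality gives $\max_{j,l\le n}|\hat\Gamma_{jl}-\Gamma_{jl}|=O_p(\sqrt{\log n/n})$, and indices above $n$ contribute $O(1/n)$. Therefore
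$$\|v\|_2^2\le O_p(n^{-1/2})\|v\|_2+O_p(n^{-3/4}\sqrt{\log n})\|v\|_2^{2/3}+O(1/n),$$
which implies $\|v\|_2=O_p(n^{-1/2})$.

The same use of Hoeffding's inequality shows that $\sum_j\hat h_j(P_n-P)[r_2\xi_j]=o_p(n^{-1/2})$. Since $\hat r_1=r_1+\sum_j\xi_j\hat h_j$ and $u\in\ell^2$, we obtain
$$\hat\sigma_{12}-\sigma_{12}=u^T\tilde h+O_p(n^{-1/2}).\tag{11}$$

### D.3 The limit

Put $k=n^{1/(2\nu)}$. For $y>0$ and $j=\lceil ky\rceil$, define $Y_n(y)=k^bu_j\sqrt n\,\tilde h_j$. Since $EZ_j^2=\sigma_1^2/n$,
$$n^\eta u^T\tilde h=\int_0^\infty Y_n(y)\,dy,\qquad\{EY_n(y)^2\}^{1/2}\le Cy^{-b}\min(1,y^{-\nu}).$$
The bound on the right is integrable.

The variables $r_1\xi_j$ are bounded and centered, with variance $\sigma_1^2$. For $j\ne l$ we have $E[r_1^2\xi_j\xi_l]=O(w_l+\theta_l)$, as is seen by removing the $l$th summand of $r_1$. The bivariate Lindeberg theorem therefore shows that, for $y\ne y'$, the bounded variables $Y_n(y)$ and $Y_n(y')$ converge jointly in distribution to independent limits. The limit at $y$ is
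$$Y(y)=\bar uy^{-b}\min\{\sigma_1W_+,\,2\bar wy^{-\nu}\},\qquad W\sim N(0,1).$$
By dominated convergence, the variance of $\int Y_n$ tends to zero and its expectation tends to
$$K=\int_0^\infty EY(y)\,dy\in(0,\infty).$$
Since $\eta<1/2$, equation (11) gives $n^\eta(\hat\sigma_{12}-\sigma_{12})\overset p\to K$.

Finally, apply this limit to each group and to the pooled sample. Writing $\gamma_j$ also for the limiting proportions,
$$n^\eta F_{12}\overset p\to K\Big(1-\sum_{j=1}^J\gamma_j^{1-\eta}\Big)<0.$$
Each $\hat v_j$ is at most one, and by Lemma 1 and (1) it converges in probability to $\operatorname{Var}(r_1r_2)>0$. Hence, with probability tending to one, $T_{12}$ is defined and is at least $nF_{12}^2$. Since $\eta<1/2$, this tends to infinity in probability. ∎
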